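# Avoiding Clipping Bias with Small Batches: A Sharp Spectral Threshold under Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model can fit its training data exactly, the gradient noise often shrinks together with the gradient. Lobanov and Koloskova showed that under the strong growth condition with constant $\rho$ and $(L_0,L_1)$-smoothness, clipped SGD converges without bias once the batch size reaches $72(\rho-1)$. The constant $\rho$ bounds the *trace* of the relative second-moment matrix of the stochastic gradient, so it can grow linearly with the dimension. We show that the required batch size is governed by the *largest eigenvalue* $\kappa\le\rho$ of this matrix. Under the same assumptions, a batch of size $O(\kappa\log(e\rho/\kappa))$ suffices for clipped and normalized SGD with any clipping radius, at no cost in oracle complexity. This threshold is sharp up to an absolute constant for all $\rho\ge\kappa\ge2$. We also treat convex objectives and heavy-tailed noise. For heavy tails we again find the sharp threshold, and the smaller batches reduce the oracle complexity by a factor polynomial in $\rho/\kappa$.

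## 1 Introduction

Large models are commonly trained with clipped or normalized stochastic gradients. Both operations are nonlinear, so they bias the update, and under bounded variance the bias can stop convergence [Koloskova et al., 2023].

Lobanov and Koloskova [2026], cited below as [LK], explained why interpolating models can escape this problem. Their main result [LK, Theorem 4.1] assumes $(L_0,L_1)$-smoothness and the strong growth condition (SGC) with constant $\rho$. For clipped SGD (ClipSGD) with radius $c$, step size $\eta\le[9(L_0+L_1c)]^{-1}$ and batch size $B\ge72(\rho-1)$, it gives
$$
\min_{k<N}\mathbb E\|\nabla f(x^k)\|\le\sqrt{\frac{18F_0}{\eta N}}+\frac{18F_0}{\eta cN},\tag{1}
$$
where $F_0$ is the initial optimality gap.

A batch of this size approximates the full gradient in Euclidean norm, which is expensive in high dimension. For noiseless least squares with standard Gaussian features in $\mathbb R^d$, one already has $\rho=d+2$. Yet in each single direction, the second moment of the stochastic gradient is at most $\kappa=3$ times $\|\nabla f\|^2$.

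We prove that approximation in norm is unnecessary. Clipping can preserve descent even when the mini-batch gradient consists almost entirely of noise, without any symmetry or light-tail assumption. Our contributions are the following.

- (**Section 4.1**). We weaken the batch-size condition of [LK] to $B\gtrsim\kappa\log(e\rho/\kappa)$, an exponential improvement in the dependence on $\rho/\kappa$. Our theorem implies (1), constants included, and also covers normalized SGD (NSGD).
- (**Section 4.1**). We prove a matching lower bound. Below a constant multiple of $\kappa\log(e\rho/\kappa)$, both methods can fail on $f(x)=\frac12\|x\|^2$ for every step size.
- (**Section 4.1**). For noise with a finite $p$-th moment, the threshold is of order $\kappa^{1/(p-1)}\log(e\rho/\kappa)$. This gives the heavy-tailed extension of ClipSGD that [LK] leave open. For $p<2$ and $\kappa\ll\rho$, it also improves the oracle complexities of [LK] and of Liang and Luo [2026].
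- (**Section 4.2**). We obtain last-iterate guarantees for convex objectives with the same small batches.

## 2 Problem Setup

We minimize $f(x)=\mathbb E_\xi[f(x,\xi)]$ over $\mathbb R^d$, where $f^*=\inf f>-\infty$. Write
$$
F_0=f(x^0)-f^*,\qquad N_\varepsilon=\frac{L_0F_0}{\varepsilon^2}+\frac{L_1F_0}{\varepsilon}.
$$
The second quantity is the iteration complexity of tuned clipped gradient descent. Logarithms are natural, and $t_+=\max\{t,0\}$.

### 2.1 Assumptions on the objective function

We use the generalized smoothness of Zhang et al. [2020a,b].

> **Assumption 2.1.** Whenever $\|y-x\|\le1/L_1$,
> $$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|.$$

Integrating along the segment gives, for the same pairs $x,y$,
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_0+L_1\|\nabla f(x)\|}{2}\|y-x\|^2.\tag{2}
$$
The proofs use Assumption 2.1 only through (2).

### 2.2 Assumptions on the gradient oracle

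> **Assumption 2.2.** For all $x$, $\mathbb E[\nabla f(x,\xi)]=\nabla f(x)$.

> **Assumption 2.3 (SGC).** There are $1\le\kappa\le\rho$ such that for all $x$ and all unit vectors $v$,
> $$\mathbb E\|\nabla f(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2,\qquad\mathbb E\langle\nabla f(x,\xi),v\rangle^2\le\kappa\|\nabla f(x)\|^2.$$

The first inequality is the usual SGC [Vaswani et al., 2019]. The second imposes no further restriction, since $\kappa=\rho$ is always admissible. The smallest admissible constants satisfy $\rho\le d\kappa$, and a gap of order $d$ occurs in simple interpolating models.

> **Example 2.4 (Teacher–student neuron).** Let the features $a\in\mathbb R^d$ satisfy $\mathbb E[aa^\top]=I$ and $\mathbb E\langle a,v\rangle^4\le\mu$ for all unit $v$. Let $\phi\in C^2$ satisfy $\frac12\le\phi'\le1$ and $|\phi''|\le1$, and set
> $$f(x,a)=\tfrac12\big(\phi(\langle a,x\rangle)-\phi(\langle a,x^*\rangle)\big)^2.$$
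> Assumptions 2.1–2.3 hold with $L_0=5/4$, $L_1=4\sqrt\mu$, $\kappa=16\mu$ and $\rho=16\mu d$. No $\rho<d/16$ is admissible.

Appendix A.3 verifies these claims. For heavy-tailed or additive noise, we record the directional constants in the same way.

> **Assumption 2.5 (Optional).** There are $p\in(1,2]$, $1\le\kappa\le\rho$ and $0\le\varsigma\le\sigma$ such that for all $x$ and all unit vectors $v$,
> $$\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^p\le(\rho-1)\|\nabla f(x)\|^p+\sigma^p,$$
> $$\mathbb E|\langle\nabla f(x,\xi)-\nabla f(x),v\rangle|^p\le\kappa\|\nabla f(x)\|^p+\varsigma^p.$$

The first line is the moment condition of [LK] and of Liu and Zhou [2025]. It implies the second with $\kappa=\rho$ and $\varsigma=\sigma$.

## 3 Related works

**Clipped SGD** has an error floor under bounded variance [Koloskova et al., 2023]. With single samples and large multiplicative noise it can diverge [Faw et al., 2023; Crawshaw and Liu, 2025]. Known remedies include symmetric noise [Chen et al., 2020] and, closest to this work, batches of order $\rho$ under SGC [LK]. *We determine the necessary and sufficient batch size, up to an absolute constant, in terms of both $\kappa$ and $\rho$.*

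**Normalized SGD** handles heavy-tailed noise with large batches [Hübler et al., 2025]. Liang and Luo [2026] show that a batch of order $1+(\sigma/\varepsilon)^{p/(p-1)}$ attains the optimal worst-case oracle complexity under $(L_0,L_1)$-smoothness. Momentum allows single samples when the noise is additive [Cutkosky and Mehta, 2020; Liu and Zhou, 2025], although the latter analysis returns to batching for large multiplicative noise. *We use no momentum, and the moments of the noise norm enter our batch size only through a logarithm.*

**Directional moments** appear in the inner-product test for sample sizes [Bollapragada et al., 2018] and throughout robust mean estimation [Cherapanamjeri et al., 2022; Minsker and Strawn, 2024]. Bounds involving both the trace and the operator norm are known for clipped estimators whose radius is tuned to keep the bias small [Catoni and Giulini, 2018; Das et al., 2024]. *Our main theorem allows any radius, including one at which every mini-batch is clipped.*

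## 4 Stochastic Setup with Small Batches

We analyze the two methods of [LK] without modification.

> **Algorithm 1 (ClipSGD and NSGD).** Input: $x^0$, $N$, batch size $B\ge1$, step size $\eta>0$, radius $c>0$. For $k=0,\dots,N-1$:
> 1. Compute $g^k=\frac1B\sum_{i=1}^B\nabla f(x^k,\xi_i^k)$ from new independent samples.
> 2. Set $x^{k+1}=x^k-\eta\,\alpha(g^k)g^k$, where
> $$\alpha(g)=\frac{c}{\max\{c,\|g\|\}}\ \text{ for ClipSGD},\qquad\alpha(g)=\frac{c}{c+\|g\|}\ \text{ for NSGD}.$$

In the notation of [LK], this NSGD has $\lambda=c$ and step size $\eta c$. Throughout, $K=6$ for ClipSGD and $K=16$ for NSGD.

### 4.1 Non-convex functions

> **Theorem 4.1 (Non-convex, ClipSGD and NSGD).** Let Assumptions 2.1–2.3 hold, and let
> $$B\ge\min\Big\{600\,\kappa\log\frac{e\rho}{\kappa},\ \ 13(\kappa-1)^{2/3}(\rho-1)^{1/3}\Big\}.\tag{3}$$
> Put $s=1+\sqrt{(\rho-1)/B}$. For every $c>0$ and $\eta\le[K(s^2L_0+sL_1c)]^{-1}$, Algorithm 1 guarantees
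> $$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla f(x^k)\|\le\sqrt{\frac{KF_0}{\eta N}}+\frac{KsF_0}{\eta cN}.$$

The proof is in Appendix B.1. With $c=s\varepsilon$ and the largest allowed step size, accuracy $\varepsilon$ takes $O(s^2N_\varepsilon)$ iterations and $O((B+\rho)N_\varepsilon)$ oracle calls.

**Comparison to prior work.** First, $B\ge72(\rho-1)$ implies (3) and $s^2\le5/4$. Since then $6s^2\le9$ and $6s\le18$, Theorem 4.1 contains (1). Second, the oracle complexity $O(\rho N_\varepsilon)$ of [LK] now holds for every batch size between (3) and $O(\rho)$. In Example 2.4 with bounded $\mu$, the required batch falls from $\Theta(d)$ to $O(\log d)$. Third, our NSGD bound tends to zero for every fixed $\lambda$, whereas [LK, Theorem 4.3] has an additive term $6\lambda$.

**Idea of the proof.** The analysis in [LK] separates good and bad mini-batches and charges each bad one a full uphill step. When $B\ll\rho$, a good batch may have cosine only about $1/s$ with the gradient, while Chebyshev's inequality bounds the probability of a bad batch by $O(\kappa/B)$. Balancing these two quantities gives only the second term in (3).

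For the logarithmic term, we show that a bad batch is either exponentially unlikely or caused by individual outliers. We then show that fixing one sample, even adversarially, increases the expected clipping factor by at most a constant factor. Clipping therefore cannot give the outliers much extra weight (Lemma A.1).

The next result shows that both the factor $\kappa$ and the logarithm are needed.

> **Theorem 4.2 (Lower bound).** Let $\rho\ge\kappa\ge2$ and $B<\frac1{160}\kappa\log(e\rho/\kappa)$. There are a dimension $d$ and quadratic functions $f(\cdot,\xi)$ with mean $f(x)=\frac12\|x\|^2$ that satisfy Assumptions 2.2 and 2.3 and have the following property. For all $c,\eta>0$ and $\|x^0\|\ge2c$, both methods satisfy
> $$\mathbb E\|\nabla f(x^k)\|\ge\tfrac12\|\nabla f(x^0)\|\qquad\text{for all }k\ge0.$$
> The same holds with Assumption 2.5 ($\sigma=\varsigma=0$) in place of Assumption 2.3, provided that $\rho\ge\kappa\ge128$ and $B<\frac18(\kappa/64)^{1/(p-1)}\log(e\rho/\kappa)$.

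The proof is in Appendix B.2. Thus the smallest batch size that guarantees convergence for every radius and starting point is $\Theta(\kappa\log(e\rho/\kappa))$. We next match the heavy-tailed part of Theorem 4.2.

> **Proposition 4.3 (Heavy-tailed and additive noise).** Let Assumptions 2.1, 2.2 and 2.5 hold. For $\varepsilon>0$, put $\rho_\varepsilon=\rho+(\sigma/\varepsilon)^p$ and $\kappa_\varepsilon=\kappa+(\varsigma/\varepsilon)^p$. Let
> $$B\ge(600\kappa_\varepsilon)^{\frac1{p-1}}\log\frac{e\rho_\varepsilon}{\kappa_\varepsilon},\qquad s=1+\Big(\frac{2\rho_\varepsilon}{B^{p-1}}\Big)^{1/p}.$$
> With $c=s\varepsilon$, $\eta=[16s^2(L_0+L_1\varepsilon)]^{-1}$ and $N\ge512s^2N_\varepsilon$, both methods guarantee
> $$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla f(x^k)\|\le5\varepsilon.$$

The proof is in Appendix B.3. At the smallest allowed batch size, the oracle complexity is, up to a constant depending on $p$,
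$$
\kappa_\varepsilon^{\frac1{p-1}}\Big(\frac{\rho_\varepsilon}{\kappa_\varepsilon}\Big)^{\frac2p}\Big(\log\frac{e\rho_\varepsilon}{\kappa_\varepsilon}\Big)^{\frac{2-p}p}N_\varepsilon.\tag{4}
$$

**Comparison to prior work.** The NSGD complexities in [LK, Proposition 4.4] for $\sigma=0$ and in Liang and Luo [2026, Theorem 5.1] for $\rho=1$ are of order $\rho_\varepsilon^{1/(p-1)}N_\varepsilon$. The bound (4) is never of larger order. For $p<2$, it lowers the exponent of $\rho_\varepsilon/\kappa_\varepsilon$ from $1/(p-1)$ to $2/p$, for example from $2$ to $4/3$ at $p=3/2$. This is consistent with the lower bound of Liang and Luo, whose problem class allows $\varsigma=\sigma$.

### 4.2 Convex functions

Here we adopt the convex setting of [LK].

> **Assumption 4.4.** The function $f$ has a minimizer $x^*$. Almost every $f(\cdot,\xi)$ is convex and satisfies (2) with constants $\mathcal L_0,\mathcal L_1$.

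> **Theorem 4.5 (Convex, ClipSGD and NSGD).** Let Assumptions 2.2, 2.3 and 4.4 hold. Put $L_0=\mathcal L_0$, $L_1=\sqrt\rho\,\mathcal L_1$ and $R_0=\|x^0-x^*\|$, and choose $B,s,c,\eta$ as in Theorem 4.1. For $0<\varepsilon<F_0$, we have $\mathbb Ef(x^N)-f^*\le\varepsilon$ whenever
> $$N\ge\frac K\eta\Big(\frac{R_0^2}{\varepsilon}+\frac{sR_0}{c}\log\frac{F_0}{\varepsilon}\Big).$$

The proof is in Appendix B.4.

**Comparison to prior work.** For $B$ of order $\rho$, this recovers the two regimes of [LK, Theorem 4.6]. It extends them to the batch sizes (3), and it removes the error floor $6\lambda R_0$ of [LK, Theorem 4.7]. The rate is not accelerated; see Dvinskikh et al. [2026] for accelerated methods under generalized smoothness.

## 5 Discussion and Limitations

First, the improvement grows with $\rho/\kappa$. When the noise is concentrated in one direction, we gain only a constant factor over [LK], and Theorem 4.2 shows that no more is possible.

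Second, the constants are not optimized. For moderate $\rho/\kappa$, the second term of (3) is the smaller one.

Third, Theorem 4.2 concerns guarantees valid for every radius. It does not exclude convergence when $c$ is large relative to the initial gradient. Its sample functions are non-convex, so it does not show that (3) is necessary under Assumption 4.4.

Finally, we leave open whether (4) is optimal among all algorithms when $\kappa_\varepsilon\ll\rho_\varepsilon$, and how large $\kappa$ is in deep networks.

## 6 Conclusion

Under strong growth, ClipSGD and NSGD converge for every radius once the batch size reaches order $\kappa\log(e\rho/\kappa)$, and they can fail below this order. The total noise level $\rho$ sets the step size and the oracle complexity, but enters the batch-size threshold only logarithmically. With heavy-tailed noise, working at the threshold also saves oracle calls.

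# APPENDIX

## A Auxiliary Results

We use the von Bahr–Esseen inequality [von Bahr and Esseen, 1965] in its vector form [Hübler et al., 2025]. For independent mean-zero $Y_i\in\mathbb R^d$ and $p\in[1,2]$,
$$
\mathbb E\Big\|\sum_iY_i\Big\|^p\le2\sum_i\mathbb E\|Y_i\|^p.\tag{5}
$$

### A.1 Directional deviations under a clipping weight

The following lemma is the main new tool. Its proof combines truncation in the style of Fuk and Nagaev [1971] with a recursion for Lévy's concentration function.

> **Lemma A.1.** Let $Y_1,\dots,Y_B\in\mathbb R^d$ be i.i.d. with mean zero, and let $S_n=Y_1+\dots+Y_n$. Let $h\ge1$ satisfy $B\ge10h$ and $1+\mathbb E\|S_B\|\le e^h$. Suppose that for every unit vector $v$,
> $$B\,\mathbb E\min\{|\langle Y_1,v\rangle|,\ h\langle Y_1,v\rangle^2\}\le\gamma:=\tfrac1{600}.\tag{6}$$
> For a unit vector $u$ and $r_0\ge1$, put $w=r_0/\max\{r_0,\|u+S_B\|\}$. Then for every unit vector $v$,
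> $$\mathbb E\big[w\,(\langle S_B,v\rangle-\tfrac12)_+\big]\le\tfrac1{20}\,\mathbb Ew.\tag{7}$$

*Proof.* Define $\beta=e^{-6h}$ and
$$
q_n(r)=\sup_{z\in\mathbb R^d}\mathbb P(\|S_n-z\|\le r),\qquad q_0(r)=1.
$$

**Step 1: deviations inside a ball.** We claim that for $1\le n\le B$, every unit $v$, every $z$ and every $r>0$,
$$
\mathbb E\big[\mathbf 1\{\|S_n-z\|\le r\}\,(\langle S_n,v\rangle-\tfrac12)_+\big]\le\beta+\gamma q_{n-1}(r).\tag{8}
$$

Let $\varphi(y)=\min\{|y|,y^2/16\}$. For all real $y$,
$$
(y-4)_+\le\varphi(y),\qquad e^{\min\{y,4\}}\le1+y+50\varphi(y).
$$
The first inequality follows from $(y/4-2)^2\ge0$. The second holds on $[-16,4]$ because $(e^y-1-y)/y^2$ is increasing and $e^4<55$. Its right side is at least $1$ for $y<-16$ and at least $55$ for $y>4$, which covers the remaining cases.

Put $y_i=16h\langle Y_i,v\rangle$ and $U=\sum_{i\le n}\min\{y_i,4\}$. By (6), $\sum_{i\le n}\mathbb E\varphi(y_i)\le16h\gamma$. The $y_i$ are independent and centered, so $\mathbb Ee^U\le e^{800h\gamma}=e^{4h/3}$. Hence
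$$
\mathbb E(U-8h)_+\le\mathbb Ee^{U-8h}\le\beta.
$$
We also have the pointwise bound
$$
16h\,(\langle S_n,v\rangle-\tfrac12)_+\le(U-8h)_++\sum_{i\le n}\varphi(y_i).
$$
Conditionally on any one $Y_i$, the event $\|S_n-z\|\le r$ has probability at most $q_{n-1}(r)$. Multiplying the last display by the indicator of this event and taking expectations proves (8).

**Step 2: distant balls have little mass.** From now on, $r\ge1$. Suppose $\|z\|\ge2r$ and take $v=z/\|z\|$. Then $\|S_n-z\|\le r$ implies $\langle S_n,v\rangle\ge1$, so (8) gives
$$
\mathbb P(\|S_n-z\|\le r)\le2\beta+2\gamma q_{n-1}(r).\tag{9}
$$
If instead $\|z\|<2r$, then $\|S_B-z\|\le r$ implies $\|u+S_B\|\le4r$. Together, the two cases yield
$$
q_B(r)\le\mathbb P(\|u+S_B\|\le4r)+2\beta+2\gamma q_{B-1}(r).\tag{10}
$$

**Step 3: removing one summand.** We claim that
$$
q_{B-1}(r)\le2q_B(3r)+(2/3)^{B-2}+5\beta.\tag{11}
$$
Independence and the triangle inequality give $q_B(3r)\ge q_{B-1}(r)\,q_1(2r)$. This proves (11) when $q_1(2r)\ge\frac12$.

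Suppose $q_1(2r)<\frac12$. For $2\le n\le B$, condition on $Y_n$ and view $\{\|S_n-z\|\le r\}$ as the event that $S_{n-1}$ lies in the ball centered at $z-Y_n$. This center has norm less than $2r$ with probability at most $\frac12$. Otherwise (9) applies to $S_{n-1}$. Therefore
$$
q_n(r)\le\tfrac12q_{n-1}(r)+2\beta+2\gamma q_{n-2}(r).
$$
It follows by induction that $q_n(r)\le(2/3)^{n-1}+5\beta$. Indeed, the bound is trivial for $n=0,1$, and the induction step uses $\frac34+\frac92\gamma\le1$ and $\frac92+10\gamma\le5$. Taking $n=B-1$ proves (11).

**Step 4: averaging over the radius.** Let $R$ be independent of the $Y_i$, with density $r_0/r^2$ on $[r_0,\infty)$. Then
$$
w=\mathbb P(\|u+S_B\|\le R\mid S_B).
$$
For $j\ge1$, the density of $jR$ is at most $j$ times that of $R$. Write $m=\mathbb Ew$ and $Q_n=\mathbb Eq_n(R)$. Averaging (10) and (11) at $r=R$ gives
$$
Q_B\le4m+2\beta+2\gamma Q_{B-1},\qquad Q_{B-1}\le6Q_B+(2/3)^{B-2}+5\beta.
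$$
Substituting the first bound into the second,
$$
(1-12\gamma)Q_{B-1}\le24m+17\beta+(2/3)^{B-2}.\tag{12}
$$
Since $\max\{r_0,\|u+S_B\|\}\le r_0+\|S_B\|$, Jensen's inequality gives
$$
m\ge\frac{r_0}{r_0+\mathbb E\|S_B\|}\ge\frac1{1+\mathbb E\|S_B\|}.\tag{13}
$$
Thus $m\ge e^{-h}$. It follows that $\beta\le e^{-5}m\le m/148$ and $(2/3)^{B-2}\le(2/3)^{8h}\le e^{-3h}\le m/7$. By (12), $Q_{B-1}\le25m$.

Finally, average (8) with $n=B$, $z=-u$ and $r=R$:
$$
\mathbb E\big[w\,(\langle S_B,v\rangle-\tfrac12)_+\big]\le\beta+\gamma Q_{B-1}\le\frac m{148}+\frac m{24}\le\frac m{20}.\qquad\blacksquare
$$

### A.2 Alignment of the clipped direction

Fix $x$ with $G=\|\nabla f(x)\|>0$, and let $g$ be the mini-batch gradient at $x$. We will always use the notation of Lemma A.1 with
$$
Y_i=\frac{\nabla f(x,\xi_i)-\nabla f(x)}{BG},\qquad u=\frac{\nabla f(x)}G,\qquad r_0=\max\Big\{1,\frac cG\Big\},\tag{14}
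$$
so that $g=G(u+S_B)$. Note that (13) requires only $r_0\ge1$ and $\|u\|=1$. For $s\ge1$, define the convex increasing function
$$
\psi(G)=\frac{cG^2}{c+sG},\qquad G\ge0.
$$

> **Lemma A.2.** Suppose $1+\mathbb E\|S_B\|\le s$ and (7) holds for $v=-u$. Then
> $$\mathbb E\langle\nabla f(x),\alpha(g)g\rangle\ge\frac2K\,\psi(G).$$

*Proof.* Let $\tau=1$ for ClipSGD and $\tau=\frac12$ for NSGD. Put
$$
t=\frac{\langle g,u\rangle}G,\qquad D=(\tfrac12-t)_+=(\langle S_B,-u\rangle-\tfrac12)_+,\qquad\bar\alpha=\frac c{\max\{c,G,\|g\|\}}=\frac{c\,w}{Gr_0}.
$$
We first show that
$$
\alpha(g)\,t\ge\bar\alpha\Big(\frac\tau2-(2+\tau)D\Big).\tag{15}
$$

**Case 1: $t\ge0$.** Here (15) follows from $\alpha(g)\ge\tau\bar\alpha$ and $t\ge\frac12-D$.

**Case 2: $t<0$.** Now $D=\frac12+|t|$. If $\|g\|\ge G$, then $\alpha(g)\le\bar\alpha$. If $\|g\|<G$, then $\alpha(g)|t|\le\alpha(g)\|g\|/G\le\min\{c,G\}/G=\bar\alpha$. In either case $\alpha(g)|t|\le2D\bar\alpha$. This implies (15), because $\tau/2\le\tau D$.

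Taking expectations in (15) and using (7),
$$
\mathbb E[\alpha(g)t]\ge\Big(\frac\tau2-\frac{2+\tau}{20}\Big)\mathbb E\bar\alpha\ge\frac2K\,\mathbb E\bar\alpha.
$$
By (13), $\mathbb E\bar\alpha\ge c/(Gr_0+(s-1)G)\ge c/(c+sG)$. Multiplying by $G^2$ finishes the proof. $\blacksquare$

### A.3 Verification of Example 2.4

Let $z=x-x^*$. By the mean value theorem, $\nabla f(x,a)=\omega\langle a,z\rangle a$ with $\omega=\omega(x,a)\in[\frac14,1]$. The fourth-moment bound justifies differentiating twice under the expectation. Isotropy and Cauchy–Schwarz give $\|z\|/4\le\|\nabla f(x)\|\le\|z\|$ and
$$
\mathbb E\langle\nabla f(x,a),v\rangle^2\le\mu\|z\|^2\le16\mu\|\nabla f(x)\|^2.
$$
Summing over $v$ in an orthonormal basis gives $\rho=16\mu d$.

When $z$ ranges over an orthonormal basis, $\|\nabla f(x)\|\le1$, while the average of $\mathbb E\|\nabla f(x,a)\|^2$ is at least $\mathbb E\|a\|^4/(16d)\ge d/16$. Hence every admissible $\rho$ is at least $d/16$.

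Finally, $|\langle v,\nabla^2f(x)v\rangle|\le1+\mathbb E[|\langle a,z\rangle|\langle a,v\rangle^2]\le1+\sqrt\mu\|z\|$. Within distance $1/(4\sqrt\mu)$ of $x$, the Hessian norm is therefore at most $\frac54+4\sqrt\mu\|\nabla f(x)\|$. $\blacksquare$

## B Proofs for ClipSGD and NSGD

Write $F_k=f(x^k)-f^*$ and $G_k=\|\nabla f(x^k)\|$, and let $\mathbb E_k$ denote expectation given $x^k$. Each step has length at most $\eta c$, so $F_k$ and $G_k$ are bounded random variables. In all the upper bounds $\eta c\le1/L_1$, and (2) gives
$$
\mathbb E_kF_{k+1}\le F_k-\eta\,\mathbb E_k\langle\nabla f(x^k),\alpha(g^k)g^k\rangle+\frac{\eta^2(L_0+L_1G_k)}2\,\mathbb E_k\|\alpha(g^k)g^k\|^2.\tag{16}
$$

### B.1 Non-convex setup: proof of Theorem 4.1

Suppose $G=G_k>0$, and use the notation (14) at $x=x^k$. By independence and SGC, $\mathbb E\|S_B\|^2\le(\rho-1)/B$. Hence $1+\mathbb E\|S_B\|\le s$ and $\mathbb E\|g\|^2\le s^2G^2$. We verify (7) for $v=-u$ under each alternative in (3).

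**Case 1: $B\ge600\kappa h$, where $h=\log(e\rho/\kappa)$.** We have $h\ge1$ and $B\ge10h$. Moreover,
$$
1+\mathbb E\|S_B\|\le1+\sqrt{\rho/\kappa}\le e^h,\qquad Bh\,\mathbb E\langle Y_1,v\rangle^2\le\frac{h\kappa}B\le\frac1{600}
$$
for every unit $v$. Thus Lemma A.1 applies.

**Case 2: $B\ge13(\kappa-1)^{2/3}(\rho-1)^{1/3}$.** Here $\mathbb E\langle S_B,u\rangle^2\le(\kappa-1)/B$. Using $w\le1$, $(y-\frac12)_+\le y^2/2$, the bound (13) and $\kappa\le\rho$, we obtain
$$
\frac{\mathbb E[w(\langle S_B,-u\rangle-\frac12)_+]}{\mathbb Ew}\le\frac{(\kappa-1)s}{2B}\le\frac12\Big(\frac1{13}+\frac1{13^{3/2}}\Big)\le\frac1{20}.
$$

In both cases, Lemma A.2 bounds the linear term of (16) by $-2\eta\psi(G)/K$. For the quadratic term, use $\mathbb E\|\alpha(g)g\|^2\le\min\{c,sG\}^2$ and $G\min\{c,sG\}\le2s\psi(G)$. These give
$$
(L_0+L_1G)\min\{c,sG\}^2\le(sL_0+L_1c)\,G\min\{c,sG\}\le2(s^2L_0+sL_1c)\,\psi(G).
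$$
The step-size condition now yields
$$
\mathbb E_kF_{k+1}\le F_k-\frac\eta K\,\psi(G_k).\tag{17}
$$
This also holds when $G_k=0$, since SGC then forces $g^k=0$ almost surely.

Let $\bar G=\frac1N\sum_{k<N}\mathbb EG_k$ and $A=KF_0/(\eta N)$. Summing (17) and applying Jensen's inequality gives $\psi(\bar G)\le A$, that is, $\bar G^2\le A+As\bar G/c$. Hence $\bar G\le\sqrt A+As/c$. $\blacksquare$

### B.2 Lower bound: proof of Theorem 4.2

An oracle that usually points uphill and rarely corrects itself is the standard obstruction to clipping [Faw et al., 2023; Koloskova et al., 2023]. We attach large high-dimensional noise to the corrective samples. This barely changes $\kappa$, but it makes clipping suppress every batch that contains a correction.

**The instance.** Fix $\delta\in(0,1)$, $M>0$ and $d\ge7$. Let $\theta\sim\mathrm{Bernoulli}(\delta)$. Independently, let $W$ be a $d\times d$ matrix of independent standard Gaussians, and put $\Gamma=(W+W^\top)/\sqrt{2(d+1)}$. Define
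$$
f(x,\xi)=\tfrac12\langle x,Hx\rangle,\qquad H=\Big(\frac{2\theta}\delta-1\Big)I+M\theta\,\Gamma.
$$
Then $\mathbb EH=I$. For every unit $u$, we have $\Gamma u\sim\mathcal N\big(0,(I+uu^\top)/(d+1)\big)$, and so $\mathbb E\|\Gamma u\|^2=1$.

**A sufficient condition for failure.** We show that the conclusion of the theorem holds for all large $d$ if
$$
\frac{32B}{\delta M^2}<(1-\delta)^{2B}.\tag{18}
$$
Let $\|x\|\ge c$ and $u=x/\|x\|$. Let $J\sim\mathrm{Binomial}(B,\delta)$ count the samples in the batch with $\theta=1$. In distribution,
$$
g=\frac{\|x\|}B\Big[\Big(\frac{2J}\delta-B\Big)u+M\sqrt J\,Z\Big],
$$
where $Z$ has the law of $\Gamma u$ and is independent of $J$. Decompose $Z=Z_\parallel u+Z_\perp$ with $Z_\perp\perp u$. The two components are independent, with $\mathbb EZ_\parallel^2=2/(d+1)$ and $\mathbb E\|Z_\perp\|^{-2}=(d+1)/(d-3)\le2$.

If $J=0$, then $g=-x$ and $\alpha(g)\langle g,u\rangle\le-c/2$. If $J\ge1$, the bound $\alpha(g)\le c/\|g\|$ gives
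$$
\alpha(g)\langle g,u\rangle\le\frac c{\|Z_\perp\|}\Big(\frac{2\sqrt J}{\delta M}+|Z_\parallel|\Big).
$$
Since $\mathbb E\sqrt J\le\sqrt{B\delta}$,
$$
\mathbb E[\alpha(g)\langle g,u\rangle]\le c\Big(-\frac{(1-\delta)^B}2+\sqrt{\frac{8B}{\delta M^2}}+\frac2{\sqrt{d+1}}\Big).
$$
Under (18), this is negative for large $d$.

Let $V(x)=(\|x\|-c)_+$. If $\|x^k\|\ge c$ and $u=x^k/\|x^k\|$, then
$$
\mathbb E_kV(x^{k+1})\ge\mathbb E_k\langle x^{k+1},u\rangle-c\ge V(x^k).
$$
If $\|x^k\|<c$, then $\mathbb E_kV(x^{k+1})\ge0=V(x^k)$. Hence $\mathbb E\|x^k\|\ge V(x^0)\ge\|x^0\|/2$. Since $\nabla f(x)=x$, this is the required conclusion.

**Parameters for Assumption 2.3.** Take $\delta=8/(\kappa+7)$ and $\delta M^2=(\rho-1)/2$. For unit $u$,
$$
\mathbb E[Huu^\top H]=\frac{\kappa+1}2\,uu^\top+\frac{\rho-1}2\cdot\frac{I+uu^\top}{d+1}.
$$
The trace is $(\kappa+\rho)/2\le\rho$, and the largest eigenvalue is at most $\kappa$ for large $d$. Thus Assumption 2.3 holds.

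We have $\delta M^2\ge\rho/4$ and $(1-\delta)^{-1}=1+8/(\kappa-1)\le e^{16/\kappa}$. With $y=B/\kappa$, condition (18) therefore follows from
$$
128y\,e^{32y}\le e^{160y-1}<\rho/\kappa.
$$
The first inequality uses $t\le e^{t-1}$, and the second is the hypothesis on $B$.

**Parameters for Assumption 2.5.** Take $\delta=(64/\kappa)^{1/(p-1)}\le\frac12$ and $\delta M^p=\rho/8$. The noise at a unit vector $u$ is $2(\theta/\delta-1)u+M\theta\Gamma u$. Its two terms satisfy
$$
\mathbb E|2(\theta/\delta-1)|^p\le8\delta^{1-p}=\frac\kappa8,\qquad\mathbb E\|M\theta\Gamma u\|^p\le\frac\rho8,\qquad\mathbb E|\langle M\theta\Gamma u,v\rangle|^p\le\frac\rho8\Big(\frac2{d+1}\Big)^{p/2}.
$$
Since $(a+b)^p\le2(a^p+b^p)$, the noise norm has $p$-th moment at most $\rho/2\le\rho-1$. For large $d$, every directional $p$-th moment is at most $\kappa$. By homogeneity in $x$, Assumption 2.5 holds with $\sigma=\varsigma=0$.

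Finally, $(\delta M)^p=8\rho/\kappa\ge1$, so $(\delta M)^2\ge8\rho/\kappa$. Also $1-\delta\ge e^{-2\delta}$. With $y=B\delta$, condition (18) follows from $4y\,e^{4y}\le e^{8y-1}<\rho/\kappa$. $\blacksquare$

### B.3 Heavy-tailed noise: proof of Proposition 4.3

Write $G=G_k$ and $h=\log(e\rho_\varepsilon/\kappa_\varepsilon)\ge1$. Since $\|\alpha(g)g\|\le c=s\varepsilon$, the quadratic term of (16) is at most
$$
\frac{\eta\varepsilon^2}{32}\cdot\frac{L_0+L_1G}{L_0+L_1\varepsilon}\le\frac{\eta\varepsilon}{32}\max\{G,\varepsilon\}.
$$

**Case 1: $G\ge\varepsilon$.** In the notation (14), $\mathbb E\|Y_1\|^p\le\rho_\varepsilon/B^p$ and $\mathbb E|\langle Y_1,v\rangle|^p\le\kappa_\varepsilon/B^p$. By (5) and $B^{p-1}\ge600\kappa_\varepsilon$,
$$
1+\mathbb E\|S_B\|\le s\le1+\rho_\varepsilon/\kappa_\varepsilon\le e^h.
$$
Since $\min\{|t|,ht^2\}\le h^{p-1}|t|^p$, the left side of (6) is at most $\kappa_\varepsilon(h/B)^{p-1}\le1/600$. Also $B\ge10h$. Lemmas A.1 and A.2 therefore give
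$$
\mathbb E_k\langle\nabla f(x^k),\alpha(g^k)g^k\rangle\ge\frac{\psi(G)}8=\frac{\varepsilon G^2}{8(\varepsilon+G)}\ge\frac{\varepsilon G}{16}.
$$
Hence $\mathbb E_kF_{k+1}\le F_k-\eta\varepsilon G/32$.

**Case 2: $G<\varepsilon$.** Using $0<\alpha\le1$ and the scalar case of (5),
$$
\mathbb E_k\langle\nabla f(x^k),\alpha(g^k)g^k\rangle\ge-\mathbb E_k|\langle\nabla f(x^k),g^k-\nabla f(x^k)\rangle|\ge-\varepsilon^2\Big(\frac{2\kappa_\varepsilon}{B^{p-1}}\Big)^{1/p}\ge-\frac{\varepsilon^2}{16}.
$$
Hence $\mathbb E_kF_{k+1}\le F_k+3\eta\varepsilon^2/32$.

In both cases, $\mathbb E_kF_{k+1}\le F_k+\frac{\eta\varepsilon}{32}(4\varepsilon-G_k)$. Summing over $k$ gives
$$
\frac1N\sum_{k<N}\mathbb EG_k\le4\varepsilon+\frac{32F_0}{\eta\varepsilon N}\le5\varepsilon.\qquad\blacksquare
$$

### B.4 Convex setup: proof of Theorem 4.5

We follow the distance argument of [LK] and insert the new descent bound (17).

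Average the smoothness inequality in Assumption 4.4 and use $\mathbb E\|\nabla f(x,\xi)\|\le\sqrt\rho\|\nabla f(x)\|$. This gives (2) with the stated $L_0,L_1$, so (17) holds.

By SGC and convexity, $x^*$ minimizes almost every $f(\cdot,\xi)$. Under this condition and Assumption 4.4, [LK, Lemma A.2] states that every mini-batch gradient $g$ at a point $x$ satisfies
$$
\|g\|^2\le2(\mathcal L_0+\mathcal L_1\|g\|)\langle g,x-x^*\rangle.
$$
Since $\eta\alpha(g)(\mathcal L_0+\mathcal L_1\|g\|)\le\eta(L_0+L_1c)\le1$, we get $\eta\alpha(g)\|g\|^2\le2\langle g,x-x^*\rangle$. Expanding the square shows that $\|x^{k+1}-x^*\|\le\|x^k-x^*\|$. Convexity then gives $G_k\ge F_k/R_0$.

Let $A_k=\mathbb EF_k$. By (17) and Jensen's inequality,
$$
A_{k+1}\le A_k-\frac\eta K\,\psi(A_k/R_0).
$$
Suppose $A_N>\varepsilon$. Since $\psi$ is increasing and $1/\psi(G)=G^{-2}+s/(cG)$,
$$
\frac{N\eta}K\le\sum_{k<N}\frac{A_k-A_{k+1}}{\psi(A_k/R_0)}\le\int_\varepsilon^{F_0}\frac{dt}{\psi(t/R_0)}<\frac{R_0^2}\varepsilon+\frac{sR_0}c\log\frac{F_0}\varepsilon.
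$$
This contradicts the choice of $N$. $\blacksquare$
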